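\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\lfm}{\texttt{LFM}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\supp}{\operatorname{supp}}

\title{Exactly Trained Local Flow Matching\\ Generalizes in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The empirical Flow Matching (FM) loss has an explicit minimizer. The model it defines is a kernel density estimate, which needs exponentially many samples in the dimension $d$. We show that stepwise training can remove this curse without any choice of architecture. We study the Local Flow Matching (LFM) algorithm of Xu, Cheng and Xie when every block minimizes its empirical loss exactly, the velocity field is unrestricted apart from early stopping, and all blocks reuse one training set. For analytic high-temperature Gibbs measures on the $d$-dimensional torus, with any unknown interaction structure, LFM reaches KL divergence $\varepsilon d$ with $d^{O(\log^2(1/\varepsilon))}$ samples and blocks. With quasi-polynomially many, it recovers the density up to a uniformly small relative error. On lattice models in the same class, exactly trained global FM with $m$ samples has KL divergence at least $cd-\log m$ at every stopping time. For Gaussian data in $\R^d$ and the Ornstein--Uhlenbeck process, LFM needs $O(d^2)$ samples where global FM needs $e^{\Omega(d)}$. Nothing is assumed about the learning error or the intermediate densities. The proof follows the cumulants of the transported data in an analytic norm with a separate, shrinking radius for each coordinate.
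\end{abstract}

\section{Introduction}

Flow Matching (FM) \cite{lipman,albergo,liu} trains a generative model by least-squares regression of a velocity field. On a finite training set this regression can be solved exactly, and the solution is a poor generative model. Run to the end, it returns the training points. Stopped early, it returns a kernel density estimate, which requires a sample size exponential in the dimension \cite{biroli,goodscore}. The success of flow and diffusion models in high dimension is therefore attributed to the network, whose inductive bias keeps it away from the minimizer \cite{bertrand,kamb}.

Xu, Cheng and Xie \cite{lfm} proposed Local Flow Matching (\lfm{}), which trains a sequence of FM blocks. Each block is fitted to the training points as transported by the preceding blocks. They report gains in training efficiency over a single \emph{global} FM model. They also prove a $\chi^2$ guarantee, assuming that every block has small population error and that the intermediate densities are regular. That analysis treats the composed flow as an approximation of one diffusion path, which a global model would learn as well, so it does not say what retraining on transported points achieves. This leads to the following question.

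\begin{quote}
With the same loss, function class and data, can stepwise training learn high-dimensional distributions that global training cannot?
\end{quote}

We show that it can, and that the gap is exponential. We take the function class that has no spatial inductive bias: all velocity fields, with an early-stopping cutoff in time. Every block is then an explicit softmax average over the current training points. We place the cutoff at a noise level so high that one block learns almost nothing. At that level the empirical minimizer is statistically accurate, and retraining accumulates the small corrections until the data distribution is recovered.

Our contributions are the following.

\begin{itemize}
\item {\it An end-to-end guarantee in high dimension.} Let $p$ be a density on the torus $\T^d$ such that each coordinate of its score is below an absolute constant in an analytic norm. Such a density can be at KL divergence of order $d$ from the noise distribution. Exactly trained \lfm{} generates a density $q_0$ with $\KL(p\|q_0)\le\varepsilon d$ from $d^{O(\log^2(1/\varepsilon))}$ samples. It achieves $\|p/q_0-1\|_\infty\le\eta$ from $\exp(O(\log^3(d/\eta)))$ samples (Theorem~\ref{thm:main}).

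\item {\it An exponential separation from global FM.} For the high-temperature XY model on any graph of bounded degree without isolated vertices, exactly trained global FM needs $e^{\Omega(d)}$ samples for either task, at every stopping time (Corollary~\ref{cor:sep}).

\item {\it The Euclidean algorithm.} With the Ornstein--Uhlenbeck process used in \cite{lfm}, exactly trained \lfm{} learns Gaussians of bounded condition number to total variation (TV) error $\varepsilon$ from $O(d^2/\varepsilon^2)$ samples. Global FM again needs $e^{\Omega(d)}$ (Theorem~\ref{thm:gauss}).
\end{itemize}

\paragraph*{Notations}
Let $\T^d=(\R/2\pi\Z)^d$. Densities on $\T^d$ are taken with respect to the uniform probability measure, and we identify a law with its density. The pushforward of $\mu$ by $T$ is $T_\#\mu$. For $k\in\Z^d$, we write $|k|$ and $|k|_1$ for the Euclidean and $\ell^1$ norms, so that $|k|\le|k|_1\le|k|^2$, and $\supp k=\{j:k_j\ne0\}$. We set $e_k(x)=e^{\ii k\cdot x}$ and write $h[k]$ for the $k$-th Fourier coefficient of a function or measure $h$.

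\subsection{Related works}

\paragraph{Exact minimizers and memorization}
The exponential sample requirement of the empirical score is analyzed in \cite{biroli}, and its relation to kernel density estimation in \cite{goodscore}. Closed-form models that generalize have been obtained by smoothing the score \cite{scarvelis} or by imposing locality and equivariance \cite{kamb}. We leave the minimizer unchanged and alter only the order in which fitting and transport take place.

\paragraph{Theoretical guarantees of flow and diffusion models}
The bounds in \cite{lfm,su,huang} assume a small population regression error. Minimax results for FM, such as \cite{gaojiao}, hold in fixed dimension. Sub-exponential sample bounds in growing dimension use a restricted regression class, such as low-degree polynomials \cite{gatmiry,baliga}. To our knowledge, no sub-exponential guarantee was known for FM with unrestricted exact training, and no separation was known between local and global FM.

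\paragraph{Iterated transport and particle flows}
The closest precedent for the mechanism is the transformation kernel estimator of Ruppert and Cline \cite{ruppert}. In one dimension, they lower the bias of a kernel estimate by repeatedly mapping the sample towards the uniform law. Iterated normalizing maps also appear in \cite{tabak}. Daneshmand and Soleymani \cite{efs} generate data by inverting a repulsive particle flow, with a guarantee in the limit of infinitely many samples. In fixed dimension and at the population level, local convergence of Riesz-kernel flows on the torus is proved in \cite{chizat}, and the slow rates caused by a fixed bandwidth are studied in \cite{drift}. Our setting differs in that the dimension grows, the data are nearly singular with respect to the equilibrium, and the sample is finite.

The linearization of our iteration is $L^2$ boosting \cite{buhlmann}, and it fits interactions in order of degree, as kernel regression does in high dimension \cite{ghorbani}. The proof borrows the algebraic formalism of cluster expansions \cite{ruelle}, the use of differential inequalities to bound them \cite{brydges}, and the shrinking analytic norms of the Cauchy--Kovalevskaya method \cite{nirenberg}.

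\section{Preliminaries}\label{sec:prelim}

\paragraph{Diffusion processes}
Let $y\sim\mu$ and $g\sim\calN(0,I_d)$ be independent. We write $P_t\mu$ for the law of
\begin{equation}\label{eq:path}
x_t=y+\sqrt{2t}\,g \ \text{ on }\T^d,
\qquad\qquad
x_t=e^{-t}y+\sqrt{1-e^{-2t}}\,g \ \text{ on }\R^d .
\end{equation}
The first is Brownian motion, with $(P_t\mu)[k]=e^{-t|k|^2}\mu[k]$ and equilibrium $q\equiv1$; see \cite{riemannian} for FM on tori. The second is the Ornstein--Uhlenbeck (OU) process, with $q=\calN(0,I_d)$.

\paragraph{Weighted Fourier norms}
For $\alpha\in[0,\infty)^d$, set
\[
w_\alpha(k)=\exp\Big(\sum_j\alpha_j|k_j|\Big),\qquad \|h\|_\alpha=\sum_k w_\alpha(k)\,|h[k]| .
\]
A scalar $\alpha$ stands for the constant vector. Since $w_\alpha(k+l)\le w_\alpha(k)w_\alpha(l)$, the norm is submultiplicative. It dominates $\|h\|_\infty$. We will also use
\begin{equation}\label{eq:theta}
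\sum_{k\ne0}e^{-s|k|_1}=\Big(1+\frac{2e^{-s}}{1-e^{-s}}\Big)^d-1\le 8de^{-s}\qquad\text{if } de^{-s}\le\tfrac14 .
\end{equation}

\paragraph{Cumulants}
Define a bilinear product by
\[
e_k\diamond e_l=\begin{cases}e_{k+l},&\supp k\cap\supp l=\emptyset,\\ 0,&\text{otherwise.}\end{cases}
\]
The following properties can be checked on the basis. The product is commutative and associative with unit $1$, and $\|g\diamond h\|_\alpha\le\|g\|_\alpha\|h\|_\alpha$. Each $\partial_i$ is a derivation for it. The operator $P_t$ and the mean $h\mapsto h[0]$ are multiplicative for it. A product of $d+1$ mean-zero functions vanishes.

The power series $\exp_\diamond$ and $\log_\diamond$ are therefore finite sums, and they are inverse bijections between smooth functions of mean zero and of mean one. For a density $f$, we call $c=\log_\diamond f$ its \emph{cumulant function}. Indeed, $c[k]$ is the joint cumulant of $(e^{-\ii k_jX_j})_{j\in\supp k}$ for $X\sim f$. With $\bar f=\exp_\diamond(-c)$, we have
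\begin{equation}\label{eq:cum}
\partial f=f\diamond\partial c,\qquad \partial c=\bar f\diamond\partial f,\qquad P_tf=\exp_\diamond(P_tc),\qquad \|f-1\|_\alpha\le e^{\|c\|_\alpha}-1,
\end{equation}
where $\partial$ is a derivative in space or in a parameter.

\section{Local Flow Matching with exact training}\label{sec:method}

\subsection{The exact minimizer of one block}

Fix an early-stopping time $\delta>0$ and a step size $\gamma\in(\delta,\infty]$. The path \eqref{eq:path} interpolates between $\mu$ and $P_\gamma\mu$ under the dependent coupling of \cite{lfm}. We minimize the FM loss over all velocity fields that vanish for $t<\delta$. This amounts to minimizing
\[
\int_\delta^\gamma\E\,\|v(x_t,t)-\dot x_t\|^2\,\lambda(t)\,dt ,
\]
where $\lambda$ is any positive integrable weight. The minimizer is the conditional expectation of $\dot x_t$ given $x_t=x$, namely
\begin{equation}\label{eq:v}
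v(x,t)=-\nabla\log\frac{P_t\mu}{q}(x),\qquad t\ge\delta .
\end{equation}
When $\mu$ is an empirical measure, \eqref{eq:v} is a softmax average over its points. Let $T[\mu,\gamma]$ be the flow map of \eqref{eq:v} from time $\delta$ to time $\gamma$. It is a diffeomorphism, also for $\gamma=\infty$, because $v$ and its derivatives decay exponentially in $t$.

\subsection{Stepwise training of $N$ blocks}

\paragraph{Training}
Let $\mu_0$ be the empirical measure of $m$ independent samples from $p$. With the function class above, \cite[Algorithm~1]{lfm} becomes
\begin{equation}\label{eq:alg}
T_n=T[\mu_{n-1},\gamma_n],\qquad \mu_n=(T_n)_\#\mu_{n-1},\qquad n=1,\dots,N .
\end{equation}
The same $m$ points are used throughout.

\paragraph{Generation}
Put $S_n=T_n\circ\cdots\circ T_1$. The model draws $y\sim q$ and returns $S_N^{-1}(y)$, whose density we denote by $q_0$. Global FM is the case $N=1$, $\gamma_1=\infty$. There $T_1$ sends $P_\delta\mu_0$ to $q$, so $q_0=P_\delta\mu_0$ is a kernel density estimate.

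\section{Theoretical guarantee}\label{sec:theory}

The state space is $\T^d$ unless we say otherwise. Proofs are in Section~\ref{sec:proofs}.

\subsection{Summary of forward and reverse processes}

Let $p_n=(S_n)_\#p$ be the law of a fresh data point after $n$ blocks. The map $S_N$ sends $p$ to $p_N$ and $q_0$ to $q$. The Jacobians cancel in the ratio, so
\begin{equation}\label{eq:ratio}
p/q_0=(p_N/q)\circ S_N .
\end{equation}
As in \cite{lfm}, it is therefore enough to study the forward process.

We first describe the idea informally. Write $r=e^{-\delta}$. If $r\ll1/d$, the kernel of $P_\delta$ is uniformly close to $1$, so $P_\delta\mu_0$ estimates $P_\delta p$ at the parametric rate. To first order, a block multiplies $p_n[k]$ by about $1-r^{|k|^2}$. Frequencies up to $K$ should then disappear after about $r^{-K^2}$ blocks, which is polynomial in $d$. A proof has to overcome three difficulties.

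\begin{itemize}
\item[-] The density $p$ is not a small perturbation of $q$, since $\chi^2(p\|q)$ can be exponential in $d$. We work with the cumulant function, which is small coordinate by coordinate.
\item[-] A block sees only low frequencies, but its transport creates high ones. These matter, because \eqref{eq:ratio} requires strong convergence of $p_N$. We let the radius of analyticity in each coordinate shrink in proportion to the dissipation in that coordinate. The total loss of radius is then independent of $d$ and $N$.
\item[-] The points of $\mu_n$ are not independent samples from $p_n$. However, $\mu_n-p_n$ obeys a linear transport equation, and we bound it deterministically in a dual norm.
\end{itemize}

\subsection{Convergence of the forward process}\label{subsec:fwd}

Our only assumption concerns the data. Let $\eta_0=10^{-7}$; we have not optimized any constants.

\begin{assumption}\label{ass}
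The density $p$ is smooth and positive, and for some $a\ge1$,
\[
\max_{1\le i\le d}\|\partial_i\log p\|_{a+2}\le\eta_0 .
\]
\end{assumption}

This is a high-temperature condition of Dobrushin type. It bounds the total strength of the interactions that involve any one coordinate, and it allows interactions of every order on any graph or hypergraph. For example, the XY model
\begin{equation}\label{eq:xy}
p(x)\propto\exp\Big(\sum_{i<j}J_{ij}\cos(x_i-x_j)\Big),\qquad J_{ij}=J_{ji},\quad J_{ii}=0,
\end{equation}
satisfies it whenever $\max_i\sum_j|J_{ij}|\le\eta_0e^{-2a-4}$.

We fix parameters such that
\begin{equation}\label{eq:par}
K\ge32\text{ is a power of two},\qquad \delta\ge2(a+\log d)+20,\qquad r=e^{-\delta},\qquad \gamma_n\in[\delta+1,\infty].
\end{equation}

\begin{proposition}[Convergence of the forward process]\label{prop:fwd}
Suppose Assumption~\ref{ass} and \eqref{eq:par} hold. Let $\mu_0$ be any probability measure with
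\begin{equation}\label{eq:event}
|\mu_0[k]-p[k]|\le r^{5K^2}e^{|k|_1/4}\qquad\text{for all }k\in\Z^d .
\end{equation}
Then for every $N$ with $r^{-3K^2}\le N\le r^{-4K^2}$, the iteration \eqref{eq:alg} satisfies
\[
\|p_N-1\|_\infty\le\exp\big(d\,e^{-aK/4}\big)-1 .
\]
\end{proposition}

\subsection{Generation guarantee of the backward process}\label{subsec:gen}

\paragraph{Gibbs measures on the torus}
The following is our main result.

\begin{theorem}[Generation guarantee in high dimension]\label{thm:main}
Suppose Assumption~\ref{ass} holds, let $0<\varepsilon\le1/2$, and choose the parameters \eqref{eq:par} with $K\ge4a^{-1}\log(1/\varepsilon)$. If
\[
m\ge r^{-20K^2}\qquad\text{and}\qquad r^{-3K^2}\le N\le r^{-4K^2},
\]
then with probability at least $1-e^{-\sqrt m/8}$,
\[
\|p/q_0-1\|_\infty\le e^{\varepsilon d}-1
\qquad\text{and}\qquad
\KL(p\|q_0)\le\log\big(1+\chi^2(p\|q_0)\big)\le\varepsilon d .
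\]
\end{theorem}

Take $a=1$ and the smallest admissible $\delta$ and $K$. Then $(2d)^{C\log^2(1/\varepsilon)}$ samples and blocks suffice, where $C$ is an absolute constant. For $\eta\in(0,1)$, the choice $\varepsilon=\eta/(2d)$ gives $\|p/q_0-1\|_\infty\le\eta$, and hence $\chi^2(p\|q_0)\le\eta^2$, with $\exp(C\log^3(2d/\eta))$ samples and blocks.

The blocks here are not accurate in the sense assumed in \cite{lfm}. The first one ignores the time interval $[0,\delta)$. By de Bruijn's identity, its squared population error is at least $\KL(p\|q)-\KL(P_\delta p\|q)$, which can be of order $d$.

\paragraph{Comparison with global FM}
The output $P_\delta\mu_0$ of exactly trained global FM is a mixture of $m$ product laws. This stays true for any coordinatewise interpolant with independent product noise, for any stopping time (even one chosen from the data), and for stochastic samplers with the same marginals. One bound covers all these cases.

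For a density $\pi$ of two variables, let $\sigma(\pi)$ be the $L^2$ operator norm of the kernel $\sqrt{\pi(x_1,x_2)}$. This kernel has Hilbert--Schmidt norm $1$, so $\sigma(\pi)<1$ unless $\pi$ is a product.

\begin{proposition}[Lower bound for global FM]\label{prop:lower}
Let $p$ be a density on $\T^d$ or $\R^d$. Suppose that $s$ disjoint pairs of coordinates are conditionally independent given the remaining coordinates, and that every conditional density $\pi$ of such a pair has $\sigma(\pi)\le\sigma$. Then every mixture $g$ of $m$ product laws satisfies
\[
\TV(p,g)\ge1-\sqrt m\,\sigma^s,\qquad \KL(p\|g)\ge2s\log(1/\sigma)-\log m .
\]
\end{proposition}

\begin{corollary}[Exponential separation]\label{cor:sep}
Fix $D\ge1$ and $0<J\le\eta_0e^{-6}/D$. Let $p$ be the XY model \eqref{eq:xy} with coupling $J$ on the edges of a graph whose degrees lie in $[1,D]$. There is $c=c(J,D)>0$ such that, for every training set and every stopping time, exactly trained global FM has
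\[
\KL(p\|q_0)\ge cd-\log m,\qquad \TV(p,q_0)\ge1-\sqrt m\,e^{-cd/2}.
\]
With high probability, exactly trained \lfm{} attains $\KL(p\|q_0)\le\varepsilon d$ from $(2d)^{C\log^2(1/\varepsilon)}$ samples, and $\TV(p,q_0)\le\eta$ from $\exp(C\log^3(2d/\eta))$ samples.
\end{corollary}

\paragraph{Gaussian data in $\R^d$}
The separation also holds for the OU process. For Gaussian data no weak-dependence condition is needed, and \lfm{} matches the sample size of maximum likelihood.

\begin{theorem}[Separation for the OU process]\label{thm:gauss}
Fix $\Lambda\ge2$. There are an absolute constant $C_1$ and constants $C_2,C_3$ depending only on $\Lambda$ with the following property. Let $p=\calN(b,\Sigma)$ with $|b|\le\Lambda\sqrt d$ and $\Lambda^{-1}I\preceq\Sigma\preceq\Lambda I$. Let $0<\varepsilon\le1/2$ and $B=d/\varepsilon$, and take
\[
m=\lceil C_1B^2\rceil,\qquad r=e^{-\delta}=B^{-C_2},\qquad N=\lceil C_3r^{-2}\log B\rceil,\qquad \gamma_n\ge\delta+1 .
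\]
Then exactly trained \lfm{} has $\TV(p,q_0)\le\varepsilon$ with probability at least $0.99$. For some such $p$, exactly trained global FM needs $e^{\Omega(d)}$ samples to reach $\TV(p,q_0)\le1/2$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs in Section \ref{subsec:fwd}}

Proposition~\ref{prop:fwd} rests on two lemmas, which we prove after it.

\begin{lemma}[Cumulants of the data]\label{lem:init}
Under Assumption~\ref{ass}, $\max_i\|\partial_i\log_\diamond p\|_a\le\eta_0$.
\end{lemma}

\begin{lemma}[One block]\label{lem:block}
Let $\delta$ satisfy \eqref{eq:par} and let $\gamma\in[\delta+1,\infty]$. Let $\mu$ be a probability measure, $f$ a smooth density, and $c=\log_\diamond f$. Suppose that $\alpha\in[\frac25,a]^d$, $\beta\in[\frac14,\frac13]^d$, $M\ge2$, $0<\theta\le1/(100M)$ and $\omega>0$ satisfy, for all $i$ and $k$,
\[
\|\partial_ic\|_\alpha\le\theta/2,\qquad |(\mu-f)[k]|\le\omega\,w_\beta(k),\qquad \zeta:=\omega+r^{M/2}\le\theta/8 .
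\]
Let $f'$ and $\mu'$ be the pushforwards of $f$ and $\mu$ by $T[\mu,\gamma]$, and let $c'=\log_\diamond f'$. Then there are $D,s\in[0,\infty)^d$ with $s_i\le6(D_i+\zeta)$ such that, for all $i$ and $k$,
\begin{align}
\|\partial_ic'\|_{\alpha-s}&\le\|\partial_ic\|_\alpha-\tfrac12D_i+2\zeta,\label{eq:b1}\\
\tfrac12D_i&\ge\sum_l r^{2|l|^2}\,|l_i|\,w_\alpha(l)\,|c[l]|,\label{eq:b2}\\
|(\mu'-f')[k]|&\le\omega\,w_{\beta+s}(k).\label{eq:b3}
\end{align}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:fwd}]
Let $\omega=r^{5K^2}$ and $c_n=\log_\diamond p_n$. We construct weights $\alpha^n$ and $\beta^n$, starting from $\alpha^0=a$ and $\beta^0=1/4$, such that $|(\mu_n-p_n)[k]|\le\omega\,w_{\beta^n}(k)$. We follow the quantities
\[
A_i^n=\|\partial_ic_n\|_{\alpha^n}.
\]
The case $n=0$ is \eqref{eq:event}, and $A_i^0\le\eta_0$ by Lemma~\ref{lem:init}.

\medskip\noindent$\bullet$ Levels.
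For the analysis only, assign to each block a level $H\in\{32,64,\dots,K\}$ and a number $0\le\kappa\le r^{2H^2}/H$. Each level $H<K$, in increasing order, receives $\lceil3r^{-2H^2}\rceil$ consecutive blocks with $\kappa=r^{2H^2}/H$. This uses at most $r^{-K^2}\le N/2$ blocks. The remaining $N'\ge N/2$ blocks receive level $K$ and $\kappa=a/(4N')$, which is admissible because $N'\ge r^{-3K^2}/2$ and $r^{-K^2}\ge aK$. Summing over all blocks,
\begin{equation}\label{eq:kappa}
\sum\kappa\le\sum_{H}\frac4H+\frac a4\le\frac{1+a}4 .
\end{equation}

Put $\theta_H=\eta_0(32/H)^2$. In a block of level $H$, we first lower every entry of $\alpha^{n-1}$ by $\kappa$. We then apply Lemma~\ref{lem:block} with $M=10H^2$ and $\theta=4\theta_H$, noting that $\theta M=40960\,\eta_0\le1/100$. This defines
\[
\alpha^n=\alpha^{n-1}-\kappa-s,\qquad\beta^n=\beta^{n-1}+s .
\]
Here $\zeta\le2r^{5H^2}$, and at most $r^{-4H^2}$ blocks have level $H$. Since $r\le e^{-22}$,
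\begin{equation}\label{eq:noise}
\sum_{\text{blocks of level }H}2\zeta\le4r^{H^2}\le\theta_H/8 .
\end{equation}

\medskip\noindent$\bullet$ Contraction.
Whenever the lemma applies, \eqref{eq:b1} and \eqref{eq:b2} give
\begin{equation}\label{eq:contract}
A_i^n\le\sum_k\big(1-r^{2|k|^2}\big)e^{-\kappa|k|_1}\,|k_i|\,w_{\alpha^{n-1}}(k)\,|c_{n-1}[k]|+2\zeta
\le e^{-\kappa H}A_i^{n-1}+2\zeta .
\end{equation}
For the second inequality, use $1-r^{2|k|^2}\le1-\kappa H$ if $|k|\le H$, and $|k|_1>H$ otherwise.

\medskip\noindent$\bullet$ The hypotheses persist.
We argue by induction on the blocks. Suppose $A_i\le\theta_H$ on entering level $H$, which holds for $H=32$. By \eqref{eq:noise} and \eqref{eq:contract}, $A_i\le2\theta_H=\theta/2$ throughout this level. If $H<K$, then at its end
\[
A_i\le(e^{-3}+\tfrac18)\,\theta_H\le\theta_{2H}.
\]
Next, sum \eqref{eq:b1} over the blocks treated so far. By \eqref{eq:noise} we have $\sum\zeta\le\eta_0/4$, so $\sum D_i\le2\eta_0+4\sum\zeta\le3\eta_0$ and $\sum s_i\le20\eta_0$. Together with \eqref{eq:kappa}, this keeps $\alpha_i\ge\frac{3a-1}4-20\eta_0\ge\frac25$ and $\beta_i\le\frac13$. Hence the lemma applies to the next block.

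\medskip\noindent$\bullet$ Conclusion.
Iterating \eqref{eq:contract} over level $K$ gives
\[
A_i^N\le e^{-aK/4}\theta_K+4r^{K^2}\le e^{-aK/4}.
\]
Since $c_N$ has mean zero, $\|c_N\|_0\le\sum_iA_i^N\le de^{-aK/4}$. The last inequality in \eqref{eq:cum} completes the proof.
\end{proof}

Both lemmas use the next estimate. It says that multiplication by a Fourier mode, or transport along its gradient, interacts only with the cumulants that touch the support of that mode. This is why the bounds do not involve $d$.

\begin{lemma}[Locality]\label{lem:local}
Let $c$ have mean zero, $f=\exp_\diamond c$, and $\max_j\|\partial_jc\|_\alpha\le\theta\le1/2$. For $l\ne0$, define
\[
G_l=\bar f\diamond(e_lf),\qquad R_l=\bar f\diamond\nabla\cdot(f\nabla e_l)+|l|^2e_l .
\]
Put $Q_{ij}=\|\partial_i\partial_jc\|_\alpha$ and $Y_i=\sum_j|l_j|Q_{ij}$. Then
\begin{align}
\|\partial_iG_l\|_\alpha&\le w_\alpha(l)\,e^{2\theta|l|_1}\big(|l_i|+2Y_i\big),\label{eq:G}\\
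\|\partial_iR_l\|_\alpha&\le w_\alpha(l)\,|l|^2\Big[\big(e^{3\theta|l|_1}-1\big)|l_i|+4e^{2\theta|l|_1}Y_i\Big].\label{eq:R}
\end{align}
\end{lemma}

\begin{proof}
We omit the subscript $\alpha$. Let $L=\supp l$. Split $c=c_L+c^\circ$, where $c_L$ collects the frequencies whose support meets $L$. Put $E^\pm=\exp_\diamond(\pm c_L)$ and $F=\exp_\diamond c^\circ$, so that $f=E^+\diamond F$.

The frequencies of $F$ are supported outside $L$, and multiplication by $e_l$ does not change a frequency outside $L$. Hence $e_l\,(h\diamond F)=(e_lh)\diamond F$ for every $h$. The factor $F$ therefore cancels against $\bar f$, and for every $g$,
\[
\calM(g):=\bar f\diamond\big[e_l\,(f\diamond g)\big]=E^-\diamond\big[e_l\,(E^+\diamond g)\big].
\]
Every frequency $k$ of $c_L$ has $\sum_j|l_j||k_j|\ge1$. Thus $\|c_L\|\le u:=\theta|l|_1$ and $\|\partial_ic_L\|\le Y_i$. By \eqref{eq:cum}, $\|E^\pm-1\|\le e^u-1$ and $\|\partial_iE^\pm\|\le e^uY_i$. The norm is submultiplicative and $\partial_i$ is a derivation for both products, so
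\begin{gather*}
\|\calM(g)\|\le w(l)e^{2u}\|g\|,\qquad \|\calM(1)-e_l\|\le w(l)(e^{2u}-1),\\
\|(\partial_i-\ii l_i)\calM(g)\|\le w(l)e^{2u}\big(2Y_i\|g\|+\|\partial_ig\|\big).
\end{gather*}
Since $G_l=\calM(1)$, this proves \eqref{eq:G}.

Now let $g=\ii\,l\cdot\nabla c$, so that $\|g\|\le\theta|l|^2$ and $\|\partial_ig\|\le Y_i$. By \eqref{eq:cum}, $\nabla\cdot(f\nabla e_l)=e_l\,\big(f\diamond(g-|l|^2)\big)$. Hence $R_l=\calM(g)-|l|^2(\calM(1)-e_l)$, and
\begin{align*}
\|R_l\|&\le w(l)|l|^2\big((1+\theta)e^{2u}-1\big)\le w(l)|l|^2(e^{3u}-1),\\
\|(\partial_i-\ii l_i)R_l\|&\le w(l)e^{2u}Y_i\big(2\theta|l|^2+1+2|l|^2\big)\le4w(l)|l|^2e^{2u}Y_i .
\end{align*}
These two bounds give \eqref{eq:R}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
Let $U=\log p$, and for $0\le t\le1$ let $f_t=e^{tU}/\int e^{tU}$ and $c_t=\log_\diamond f_t$. Since $\|U\|_{a+2}<\infty$, the path $c_t$ is continuously differentiable in the norm $\|\cdot\|_{a+2}$. By \eqref{eq:cum}, $\partial_tc_t$ equals $\sum_{l\ne0}U[l]\,G_l$ up to an additive constant.

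Use the weight $a+1-t$ and set $A_i(t)=\|\partial_ic_t\|_{a+1-t}$, so that $A_i(0)=0$. The decrease of the weight contributes $-\sum_jQ_{ij}$ to $\dot A_i$. As long as $\max_iA_i\le1/2$, the bound \eqref{eq:G} with $\theta=1/2$ and Assumption~\ref{ass} give, for almost every $t$,
\[
\dot A_i\le\eta_0+2\eta_0\sum_jQ_{ij}-\sum_jQ_{ij}\le\eta_0 .
\]
Therefore $A_i(t)\le\eta_0$ on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
For $\delta\le t<\gamma$, define
\[
\phi_t=\log P_t\mu,\qquad u_t=P_tc,\qquad \psi_t=\phi_t-u_t,\qquad z(t)=\zeta e^{\delta-t}.
\]
All of these are determined at the start of the block. The velocity field is $-\nabla\phi_t$. Define $\alpha(t)$ and $\beta(t)$ by $\alpha(\delta)=\alpha$, $\beta(\delta)=\beta$ and
\begin{equation}\label{eq:radii}
-\dot\alpha_j=\dot\beta_j=6(V_j+z),\qquad V_j(t)=\|\partial_j\Delta u_t\|_{\alpha(t)} .
\end{equation}
Set $D_j=\int_\delta^\gamma V_j\,dt$ and $s=\alpha-\alpha(\gamma)$. Then $s_j\le6(D_j+\zeta)$.

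Note that $\int_\delta^\gamma|k|^2e^{-t|k|^2}dt$ lies between $\frac12r^{|k|^2}$ and $r^{|k|^2}$ for $k\neq0$. The upper bound gives $D_j\le r\theta/2$, so $s_j\le\theta\le1/200$. In particular, $\beta(t)\le\alpha(t)\le a$ and $\alpha(t)\ge1/3$. The lower bound, together with $w_{\alpha(t)}(k)\ge e^{-|k|^2}w_\alpha(k)$ and $r\le1/(4e)$, gives \eqref{eq:b2}. Below, $\|\cdot\|$ means $\|\cdot\|_{\alpha(t)}$.

\medskip\noindent$\bullet$ Bounds on the empirical potential.
We claim that
\begin{equation}\label{eq:psi}
\|\partial_i\Delta\psi_t\|\le\tfrac1{10}V_i+\omega e^{\delta-t},
\qquad
Z:=\sum_{|l|_1>M}e^{(a+3)|l|_1}|\phi_t[l]|\le r^{M/2}e^{\delta-t}.
\end{equation}
For the first bound, use the norm $\|h\|'=\sum_k(1+|k|)^2w_{\alpha(t)}(k)|h[k]|$, which is also submultiplicative for both products. The Fourier coefficients of a probability measure have modulus at most $1$, and $|(\mu-f)[k]|\le\omega e^{|k|_1}$. By \eqref{eq:theta} and \eqref{eq:par}, each of
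\[
\|P_t\mu-1\|',\qquad\|P_tf-1\|',\qquad\omega^{-1}\|\partial_iP_t(\mu-f)\|'
\]
is therefore at most $8de^{a+4-t}\le10^{-6}e^{\delta-t}$. By \eqref{eq:cum} we have $\partial_iP_tf=\partial_iu_t\diamond P_tf$, so
\[
\partial_i\psi_t=\frac{\partial_iu_t\diamond(P_tf-1)-\partial_iu_t\,(P_t\mu-1)+\partial_iP_t(\mu-f)}{P_t\mu}.
\]
The first bound follows, because $\|1/P_t\mu\|'\le2$, $\|\partial_iu_t\|'\le4V_i$ and $\|\partial_i\Delta\psi_t\|\le\|\partial_i\psi_t\|'$.

For the second bound, take the weight $b=t/2+a+3$. By \eqref{eq:theta}, $\|P_t\mu-1\|_b\le8de^{a+3-t/2}\le1/2$. The series for the logarithm gives $\|\phi_t\|_b\le1$. Thus $Z\le e^{-tM/2}\le r^{M/2}e^{\delta-t}$, which proves \eqref{eq:psi}. Writing $W_j=\|\partial_j\Delta\phi_t\|$, we obtain
\begin{equation}\label{eq:W}
W_j+Z\le\tfrac{11}{10}V_j+z .
\end{equation}

\medskip\noindent$\bullet$ Proof of \eqref{eq:b1}.
The transported density solves $\partial_tf_t=\nabla\cdot(f_t\nabla\phi_t)$ with $f_\delta=f$. By \eqref{eq:cum}, this is equivalent to the following equation for $c_t=\log_\diamond f_t$:
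\begin{equation}\label{eq:ceq}
\partial_tc_t=\Delta u_t+\Phi_t,\qquad \Phi_t=\Delta\psi_t+\sum_{l\ne0}\phi_t[l]\,R_l,\qquad c_\delta=c,
\end{equation}
where $R_l$ is formed from $c_t$. To make all norms finite a priori, we first project the equation and its initial value onto a finite set of nonzero frequencies. We keep the notation $c_t$ for the solution of this finite-dimensional ODE, and $\Phi_t$ for the projected forcing. The quantities $\alpha(t)$, $V_j$ and $z$ are unchanged.

Suppose that $\max_i\|\partial_ic_t\|\le\theta$, and apply \eqref{eq:R} with $Q_{ij}=\|\partial_i\partial_jc_t\|$. If $|l|_1\le M$, then $\theta|l|_1\le1/100$, so the two coefficients in the bracket are at most $1/10$ and $5$. If $|l|_1>M$, we use $w_{\alpha(t)}(l)\,|l|^2|l_j|\,e^{3\theta|l|_1}\le e^{(a+3)|l|_1}$. Summing over $l$ and using \eqref{eq:psi} and \eqref{eq:W},
\begin{align}
\|\partial_i\Phi_t\|&\le\|\partial_i\Delta\psi_t\|+\tfrac1{10}W_i+Z+5\sum_jQ_{ij}(W_j+Z)\notag\\
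&\le\tfrac12V_i+2z+6\sum_jQ_{ij}(V_j+z).\label{eq:Phi}
\end{align}

Integrating \eqref{eq:ceq} shows that $|c_t[k]|\le C_t(k)$, where
\[
C_t(k)=\big(1-e^{-\delta|k|^2}+e^{-t|k|^2}\big)|c[k]|+\int_\delta^t|\Phi_\tau[k]|\,d\tau .
\]
Let $A_i(t)=\sum_k|k_i|\,w_{\alpha(t)}(k)\,C_t(k)$. Then $A_i(t)\ge\|\partial_ic_t\|$ and $A_i(\delta)=\|\partial_ic\|_\alpha$. All but finitely many terms of this sum are nonincreasing in $t$, so $A_i$ is absolutely continuous and can be differentiated term by term. Since $\dot\alpha_j\le0$, we get from \eqref{eq:radii} and \eqref{eq:Phi} that
\[
\dot A_i\le-V_i+\|\partial_i\Phi_t\|+\sum_j\dot\alpha_jQ_{ij}\le-\tfrac12V_i+2z .
\]
This holds as long as $\max_iA_i\le\theta$, and it yields $A_i\le\theta/2+2\zeta<\theta$. By continuity, the projected solution exists on $[\delta,\gamma)$ and satisfies
\begin{equation}\label{eq:apriori}
\|\partial_ic_t\|_{\alpha(t)}\le\|\partial_ic\|_\alpha-\frac12\int_\delta^tV_i\,d\tau+2\zeta .
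\end{equation}

Now let the finite set increase to $\Z^d\setminus\{0\}$. The projected solutions are bounded in $\|\cdot\|_{1/3}$ and equicontinuous in $\|\cdot\|_{1/4}$. A subsequence therefore converges in $\|\cdot\|_{1/4}$, locally uniformly in $t$. The right side of \eqref{eq:ceq} has mean zero, so the limit solves \eqref{eq:ceq}. Its $\diamond$-exponential is a smooth solution of the linear continuity equation, and by uniqueness it equals $f_t$. Fatou's lemma carries \eqref{eq:apriori} to the limit, and then to $t=\gamma$. This proves \eqref{eq:b1}.

\medskip\noindent$\bullet$ Proof of \eqref{eq:b3}.
Let $\nu_t$ be the signed measure obtained by transporting $\mu-f$ along the flow. It satisfies $|\nu_t[k]|\le2$ and
\[
\frac{d}{dt}\nu_t[k]=-\sum_l(k\cdot l)\,\phi_t[l]\,\nu_t[k-l].
\]
Let $\Omega(t)$ be the maximum of $\omega$ and of all the ratios $|\nu_t[k]|/w_{\beta(t)}(k)$. As $\beta(t)\ge1/4$, only a fixed finite set of frequencies can attain this maximum, so $\Omega$ is locally Lipschitz. The ratio of a maximizing frequency $k$ has derivative at most
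\[
\Omega(t)\sum_j|k_j|\big(\|\partial_j\phi_t\|_{\beta(t)}-\dot\beta_j\big).
\]
This is nonpositive, because $\|\partial_j\phi_t\|_{\beta(t)}\le W_j\le\dot\beta_j$ by \eqref{eq:radii} and \eqref{eq:W}. Hence $\Omega(t)\le\Omega(\delta)=\omega$, which gives \eqref{eq:b3}.
\end{proof}

\subsection{Proofs in Section \ref{subsec:gen}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\omega=r^{5K^2}$, so that $m\omega^2\ge\sqrt m$. Apply Hoeffding's inequality to the real and imaginary parts of $\mu_0[k]$. A frequency with $|k|_1=j\ge1$ violates \eqref{eq:event} with probability at most
\[
4\exp\big(-m\omega^2e^{j/2}/4\big)\le4e^{-j\sqrt m/4}.
\]
There are at most $(2d)^j$ such frequencies. So \eqref{eq:event} fails with probability at most $16de^{-\sqrt m/4}\le e^{-\sqrt m/8}$.

When \eqref{eq:event} holds, Proposition~\ref{prop:fwd}, the identity \eqref{eq:ratio} and $e^{-aK/4}\le\varepsilon$ give the first claim. The second follows from Jensen's inequality and $1+\chi^2(p\|q_0)=\int p\,(p/q_0)\le e^{\varepsilon d}$.
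\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Write $g=\sum_{j\le m}\lambda_jg_j$, where the $g_j$ are product laws. Singular parts do not contribute to the integrals below. To bound $\int\sqrt{pg_j}$, integrate first over the $s$ pairs with the other coordinates fixed. Each pair gives a factor of at most $\sigma$. The remaining integral is at most $1$ by the Cauchy--Schwarz inequality. Therefore
\[
\int\sqrt{pg}\le\sum_j\sqrt{\lambda_j}\int\sqrt{pg_j}\le\sqrt m\,\sigma^s .
\]
The claims follow from $1-\TV(p,g)\le\int\sqrt{pg}$ and $\KL(p\|g)\ge-2\log\int\sqrt{pg}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
Assumption~\ref{ass} holds with $a=1$, so the claims for \lfm{} follow from Theorem~\ref{thm:main}.

The graph has at least $d/2$ edges, so greedy selection gives an induced matching with $s\ge d/(4D^2)$ edges. Given the other coordinates, the matched pairs are independent. Each has density proportional to
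\[
\exp\big(J\cos(x_1-x_2)+\operatorname{Re}(h_1e^{\ii x_1}+h_2e^{\ii x_2})\big),\qquad h_1,h_2\in\mathbb C,\quad |h_1|,|h_2|\le DJ .
\]
None of these densities is a product. By continuity and compactness, $\sigma(\pi)\le\sigma(J,D)<1$ for all of them. Proposition~\ref{prop:lower} now gives the claims for global FM.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
For the lower bound, apply Proposition~\ref{prop:lower} to a centered Gaussian with unit variances and $\lfloor d/2\rfloor$ independent pairs of correlation $1/2$.

For the upper bound, let $b_n$ and $\Sigma_n$ be the mean and covariance of $\mu_n$, and let $g=\calN(b_0,\Sigma_0)$. We have
\[
\E\,\|\Sigma^{-1/2}\Sigma_0\Sigma^{-1/2}-I\|_F^2+\E\,|\Sigma^{-1/2}(b_0-b)|^2=O(d^2/m).
\]
Combine this with Markov's inequality, the formula for the KL divergence between Gaussians, Pinsker's inequality and Gaussian tail bounds. For large $C_1$ and some $R=B^{O_\Lambda(1)}$, the following hold with probability $0.99$:
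\begin{itemize}
\item[-] $\TV(p,g)\le\varepsilon/2$, and $\Sigma_0$ has spectrum in $[1/(2\Lambda),2\Lambda]$;
\item[-] the ball $\mathcal B=\{|x|\le R\}$ contains all samples and has $g$-mass at least $1-\varepsilon/4$.
\end{itemize}
It remains to show that $\TV(g,q_0)\le\varepsilon/2$ on this event. Below, $O_*$ hides a factor $B^C$, where $C$ may depend on $\Lambda$ and $C_3$ but not on $C_2$.

In the variable $\rho=e^{-t}$, the flow \eqref{eq:v} of block $n$ is
\[
\frac{dx}{d\rho}=\frac{\bar y_\rho(x)-\rho x}{1-\rho^2}.
\]
Here $\bar y_\rho(x)$ is the mean of $\mu_{n-1}$ tilted by $\exp\big((\rho\,x\cdot y-\rho^2|y|^2/2)/(1-\rho^2)\big)$. Suppose that $x$ and the points of $\mu_{n-1}$ have norm $O_\Lambda(R)$. Then $\bar y_\rho(x)=b_{n-1}+\rho\Sigma_{n-1}x+O_*(\rho^2)$, together with its derivative in $x$. Integrating from $r$ down to $r_n=e^{-\gamma_n}$ gives, again with one derivative,
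\[
T_n(x)=x-(r-r_n)b_{n-1}-h_n(\Sigma_{n-1}-I)x+O_*(r^3),\qquad h_n=\frac{r^2-r_n^2}2\in\Big[\frac{r^2}4,\frac{r^2}2\Big].
\]
For $x\in\mathcal B$, put $z_n=S_n(x)-b_n$. It follows that
\begin{align*}
|b_n|&\le(1-r/4)\,|b_{n-1}|+O_*(r^3),\\
\Sigma_n&=\Sigma_{n-1}-2h_n(\Sigma_{n-1}^2-\Sigma_{n-1})+O_*(r^3),\\
z_n&=z_{n-1}-h_n(\Sigma_{n-1}-I)z_{n-1}+O_*(r^3),
\end{align*}
and the Jacobian $DS_n(x)$ obeys the same recursion as $z_n$.

The last two recursions are Euler steps, with local error $h_nO_*(r)$, for the system
\[
\dot\Gamma=-2(\Gamma^2-\Gamma),\qquad\dot z=-(\Gamma-I)z,\qquad\Gamma(0)=\Sigma_0 .
\]
Its solution is given by $\Gamma(\tau)^{-1}=I+e^{-2\tau}(\Sigma_0^{-1}-I)$ and $z(\tau)=\Gamma(\tau)^{1/2}\Sigma_0^{-1/2}z_0$. The spectrum of $\Gamma(\tau)$ stays in $[1/(2\Lambda),2\Lambda]$. The total time $\tau=\sum_nh_n$ lies between $\frac14C_3\log B$ and $C_3\log B$. By the discrete Gr\"onwall inequality, the accumulated error is $O_*(r)$. For large $C_2$, this keeps $\Sigma_n$ and $DS_n$ of norm $O_\Lambda(1)$ and all points of norm $O_\Lambda(R)$, which justifies the expansions by induction on $n$. The first recursion gives $|b_N|=O_*(r)$.

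Consequently, on $\mathcal B$ and with one derivative,
\[
S_N(x)=\Sigma_0^{-1/2}(x-b_0)+O_\Lambda(Re^{-2\tau})+O_*(r).
\]
By choosing first $C_3$ and then $C_2$, we make the error smaller than any prescribed power of $1/B$. Then $q_0=(q\circ S_N)\det DS_N\ge(1-\varepsilon/4)\,g$ on $\mathcal B$. Hence $\TV(g,q_0)\le\varepsilon/2$.
\end{proof}

\section{Discussion}

The pushforward between blocks is regarded in \cite{lfm} as a cost of the method. Our results show that it can also be a source of statistical power. With the same loss and the same unrestricted class, it reduces the sample size from exponential to polynomial at a fixed error per coordinate, and to quasi-polynomial at a fixed total error. Restricting the spatial form of the velocity field is thus not the only way for FM to generalize in high dimension.

The results have several limits. Theorem~\ref{thm:main} needs interactions below a small absolute constant, and its exponents are large. It uses far more blocks than the experiments in \cite{lfm}, and it assumes exact ODE integration. We do not claim that its sample size is optimal among estimators designed for Gibbs measures. In $\R^d$ we treat only Gaussian data. There the high-noise velocity fields are approximately polynomial, and from degree two on they act strongly on the tails, which our norms do not control. It remains open to extend Theorem~\ref{thm:main} to the OU process or to strongly dependent data, and to find the smallest number of blocks that avoids an exponential sample size.

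\end{document}
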